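# Adjusted Distributionally Robust Bounds for Pooled Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

Scarf's mean-variance bound on the expected loss function can be tightened by multiplying the variance by a factor $\kappa<1$. Valid factors are known for particular distributions, but planning models usually involve sums of demands. We prove that the adjustment survives summation, for any number of terms and without shape assumptions. If independent demands admit factors with variance-weighted mean $\kappa$, their sum admits an explicit factor $\kappa^*\le\kappa+(8/\pi^2)(1-\kappa)$. The same holds for sequentially dependent demands with deterministic conditional means and variances and a common conditional factor $\kappa$. In that model, the worst-case surviving fraction of the saving $1-\kappa$ tends to exactly $3-4\ln2$ as $\kappa\to1$. Independent demands with a common factor exhibit a threshold. For $\kappa>8/9$, the sum inherits $\kappa$ unchanged at all sufficiently extreme capacity levels, uniformly in the number of demands. For $0<\kappa<8/9$, this fails for two identically distributed demands. Finally, for independent demand vectors and convex costs with $N$ affine pieces, a fraction of order $N^{-2}$ of the corresponding variance reduction survives, and this order is optimal.

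**Keywords:** Distributionally robust optimization; Scarf's bound; Demand pooling; Newsvendor problem; Quantization.

## 1 Introduction

Let $X$ be a demand with mean $\mu$ and variance $v$, and let $\ell_X(Q)=E[(X-Q)^+]$ be its expected loss function at capacity $Q$. Scarf [15] showed that

$$\ell_X(Q)\le\tfrac12\left(\sqrt{\kappa v+(Q-\mu)^2}-(Q-\mu)\right)\tag{1}$$

holds with $\kappa=1$ (see also [7]). Equality requires a two-point distribution, so this distributionally robust (DR) bound is conservative for most demands.

Merzifonluoğlu and Geunes [11] proposed the *adjusted* bound, which is (1) with $\kappa<1$. They determined the best factor for symmetric distributions with increasing failure rate. They also found, partly numerically, that $\kappa=3/4$ covers the normal, uniform, gamma, lognormal and Pareto families.

One of their motivations is that convolutions are hard to work with, and their intended applications include the selective newsvendor [16] and stochastic knapsack [12] problems. In those models the loss function is that of a sum, and the decision maker chooses the summands. A factor verified for each demand is useful only if it yields a factor for every such sum. The mixtures covered in [11] do not include sums, and a conditioning argument guarantees only $1-(1-\kappa)/n$ for $n$ independent demands of equal variance. The central limit theorem gives nothing uniform, because a sum of many rare orders can remain far from normal.

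The closest earlier results concern the variance of $|S-Q|$ for an independent sum $S$ and originate with Friedgut, Kalai and Naor [6]. Jendrej, Oleszkiewicz and Wojtaszczyk [9] obtained lower bounds that are uniform in $Q$ for symmetric summands, and for weighted i.i.d. summands with a distribution-dependent constant. Rubinstein and Safra [14] allowed arbitrary summands, but their bound, stated in (6) below, vanishes as $|Q|\to\infty$ and so gives no factor below one. Drach et al. [3] used anti-concentration to bound the quantization error of weighted i.i.d. sums.

This paper makes three contributions.

(I) We give a closed-form adjusted bound for a sum, independent of the number of terms. It covers independent demands and a class of sequentially dependent ones, for which it is asymptotically exact as $\kappa\to1$.

(II) For independent demands, we identify $8/9$ as the threshold for lossless inheritance at extreme capacity levels. We deduce that i.i.d. demands with $\kappa$ sufficiently close to one pass their factor to their sum at every level.

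(III) For independent demand vectors, we extend the principle to piecewise-linear convex costs, with the optimal order in the number of pieces.

Section 2 interprets the adjustment factor. Sections 3, 4 and 5 present the three contributions, Section 6 applies them to the newsvendor problem, and Section 7 concludes. The longer proofs are in the appendix.

## 2 Adjusted DR Loss Functions

All demands have finite, positive variance.

### 2.1 The Smallest Valid Factor

Following [11], put $z=(Q-\mu)/\sqrt v$ and

$$g_X(z)=\frac4v\,E[(X-Q)^+]\,E[(Q-X)^+]=\frac{(E|X-Q|)^2}{v}-z^2,\qquad\kappa(X)=\sup_zg_X(z).$$

Inequality (1) holds at $Q$ exactly when $g_X(z)\le\kappa$. Thus $\kappa(X)$ is the smallest factor valid at every level. For a random variable or vector, define the $N$-point quantization error [8] by

$$D_N(X)=\inf_{|\mathcal C|\le N}E[\operatorname{dist}(X,\mathcal C)^2].$$

**Lemma 2.1** *We have $\operatorname{Var}|X-Q|=v(1-g_X(z))$ and $D_2(X)=v(1-\kappa(X))$.*

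*Proof.* The first identity follows from $E(X-Q)^2=v(1+z^2)$. For the second, note that $\operatorname{dist}(x,\{Q-a,Q+a\})=\big||x-Q|-a\big|$ for $a\ge0$, and minimize over $a$ and then $Q$. ∎

Hence $\kappa(X)v$ is the *variance drop* of one-bit quantization studied by Bhadane and Wagner [1]. Conditioning on $Y$ shows that $D_N(X+Y)\ge D_N(X)$ for independent $X$ and $Y$.

### 2.2 Failure of Exact Inheritance

Fix $\kappa$ and write

$$\lambda_v(q)=\tfrac12\left(\sqrt{\kappa v+q^2}-q\right).$$

This is the loss function of a centered, scaled Student variable $T$ with two degrees of freedom [11, 13]. We will use the censored versions of $T$ from [11]. To censor outside $[q_1,q_2]$, replace $T$ on the two tails by its conditional means there, which are

$$q_1-\sqrt{\kappa v+q_1^2}\quad\text{and}\quad q_2+\sqrt{\kappa v+q_2^2}.$$

The resulting loss function is at most $\lambda_v$, with equality on $[q_1,q_2]$.

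**Lemma 2.2** *For every $N$ and $\eta>0$, there is a bounded $\xi$ with mean zero, variance one and $D_N(\xi)\ge1-\eta$. In particular, $\kappa(\xi)$ can be arbitrarily small.*

**Proposition 2.3** *For every $0<\kappa<1$, there are independent $X,Y$ with $\kappa(X),\kappa(Y)\le\kappa<\kappa(X+Y)$.*

Some loss under pooling is therefore unavoidable. The next section bounds it.

## 3 Adjusted DR Loss Functions for Pooled Demands

Let $X_1,\dots,X_n$ be adapted to a filtration $(\mathcal F_i)$ with $\mathcal F_0$ trivial. We make the following assumption.

**(A)** *There are constants $\mu_i$, $v_i>0$ and $\kappa_i\in[0,1]$ such that, almost surely, the conditional law of $X_i$ given $\mathcal F_{i-1}$ has mean $\mu_i$ and variance $v_i$, and satisfies (1) with factor $\kappa_i$ at every level.*

This includes independent demands with $\kappa(X_i)\le\kappa_i$. It also allows the shape of each demand to depend arbitrarily on the past. Write $S=\sum X_i$, $\mu=\sum\mu_i$ and $V=\sum v_i$.

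### 3.1 The Pooled Upper Bound

For $\kappa\in[0,1]$, put $w=2-\kappa$ and $a=1/w$, and define

$$M_\kappa(z)=\frac1\pi\int_0^\infty\left(1-\frac{t^a(t+w)^{1-a}}{t+w+z^2}\right)\frac{dt}{\sqrt t},\qquad G_\kappa(z)=M_\kappa(z)^2-z^2.\tag{2}$$

**Theorem 3.1** *Assume (A), and suppose that the demands are independent or that $\kappa_1\ge\dots\ge\kappa_n$. Let $\kappa=\sum\kappa_iv_i/V$. Then $g_S(z)\le G_\kappa(z)$ for every $z$. The function $G_\kappa$ is nonincreasing in $|z|$, so*

$$\kappa(S)\le\kappa^*(\kappa):=G_\kappa(0)=\frac{4w}{\pi}\,\frac{\Gamma(a+\frac12)^2}{\Gamma(a)^2}\le\kappa+\frac8{\pi^2}(1-\kappa).\tag{3}$$

*Moreover, for $z\ne0$,*

$$G_\kappa(z)\le\kappa+\frac{4(1-\kappa)}{|z|}.\tag{4}$$

For independent summands, Lemma 2.1 turns (3) into

$$\operatorname{Var}|S-Q|\ge\left(1-\frac8{\pi^2}\right)\sum_i\min_q\operatorname{Var}|X_i-q|\qquad\text{for every }Q.\tag{5}$$

The constant is about $0.189$. It cannot exceed $1-2/\pi\approx0.363$, as one sees by applying the central limit theorem to copies of $\xi$ from Lemma 2.2.

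The implied bound on the standardized loss function is $(M_\kappa(z)-z)/2$. At $\kappa=1$ it is Scarf's bound. At $\kappa=0$ we have $M_0(z)=\frac2\pi\left(\sqrt2+z\arctan(z/\sqrt2)\right)$, which corresponds to a scaled Student distribution with three degrees of freedom.

### 3.2 The Worst-Case Demand Process

Fix $Q$, and let

$$Z_i=\sum_{j\le i}X_j+\sum_{j>i}\mu_j-Q$$

be the forecast of $S-Q$ after period $i$. The proof of $g_S(z)\le G_\kappa(z)$ uses (1) at only one level per period, namely the residual capacity $X_i-Z_i$, which is $\mathcal F_{i-1}$-measurable. Let **(A$_Q$)** denote (A) with (1) required only at that level.

**Theorem 3.2** *Let all the factors $\kappa_i$ equal $\kappa\in(0,1]$.*

*(i) For each $z$, the supremum of $g_S(z)$ over all $n$ and all sequences satisfying (A$_Q$), with $Q=\mu+z\sqrt V$, equals $G_\kappa(z)$.*

*(ii) Let $\Psi(\kappa)$ be the supremum of $\kappa(S)$ over all $n$ and all sequences satisfying (A). Then*

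$$\lim_{\kappa\to1}\frac{1-\Psi(\kappa)}{1-\kappa}=\lim_{\kappa\to1}\frac{1-\kappa^*(\kappa)}{1-\kappa}=3-4\ln2\approx0.227.$$

In the extremal process, the forecast occasionally resets to zero and otherwise moves to one of two opposite values. Without resets, it is a discrete form of the parabolic Azéma martingale [4].

## 4 Independent Demands

Independence prevents demand from reacting to the residual capacity. For factors near one, this removes most of the loss.

**Theorem 4.1**

*(i) For each $\underline\kappa\in(8/9,1)$, there is a finite $z_0$ with the following property. If $\kappa\in[\underline\kappa,1]$ and $X_1,\dots,X_n$ are independent with $\kappa(X_i)\le\kappa$, then $g_S(z)\le\kappa$ for all $|z|\ge z_0$. The number $z_0$ depends only on $\underline\kappa$.*

*(ii) If $0<\kappa<8/9$, then for every sufficiently large $z$ there are i.i.d. $X_1,X_2$ with $\kappa(X_1)\le\kappa$ and $g_{X_1+X_2}(z)>\kappa$.*

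For the remaining levels we use Theorem 4.1 of Rubinstein and Safra [14]. By Lemma 2.1, it states that independent summands satisfy

$$1-g_S(z)\ge\frac{1-\max_iv_i/V}{61440\,(1+z^2)}.\tag{6}$$

**Corollary 4.2** *There are absolute constants $C<\infty$ and $\kappa_0<1$ such that independent demands with $\kappa(X_i)\le\kappa\le1$ satisfy:*

*(i) $\kappa(S)\le\kappa+C(1-\kappa)^2$;*

*(ii) $\kappa(S)\le\max\{\kappa,\kappa_0\}$ if $\max_iv_i\le V/2$.*

*In particular, (ii) holds for every i.i.d. sum. Any valid $\kappa_0$ is at least $8/9$.*

*Proof.* Take $z_0$ from Theorem 4.1 with $\underline\kappa=0.9$, and put $C=61440(1+z_0^2)$. Let $\kappa\ge0.9$ and $\varepsilon=1-\kappa$.

If $1-\max_iv_i/V\ge C\varepsilon$, then (6) covers $|z|\le z_0$ and Theorem 4.1 covers all other $z$. Hence $\kappa(S)\le\kappa$, which proves (ii) with $\kappa_0=1-1/(2C)$.

Otherwise, $D_2(S)\ge\varepsilon\max_iv_i\ge\varepsilon(1-C\varepsilon)V$. This proves (i), which is trivial for $\kappa<0.9$. The last assertion follows from Theorem 4.1(ii). ∎

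As $\kappa\to1$, independent demands thus keep asymptotically all of the saving $1-\kappa$, whereas sequentially dependent demands may keep only $22.7\%$ of it.

## 5 Piecewise-Linear Costs

Let $h$ be the maximum of $N$ affine functions on $\mathbb R^k$. Let $J$ be the index of a maximizing piece at $X$, and put $\hat X=E[X\mid J]$. Affinity of the pieces and Jensen's inequality give $E[h(X)]=E[h(\hat X)]$.

The vector $\hat X$ has the same mean as $X$. Its covariance matrix is no larger, and the trace is smaller by $E|X-\hat X|^2\ge D_N(X)$. A mean-covariance bound on $E[h(X)]$ may therefore be computed over distributions with this reduced covariance. For $k=1$ and $N=2$, this recovers (1). The reduction also survives pooling.

**Theorem 5.1** *There is an absolute constant $c_*>0$ such that, for all $k,n,N$ and all independent square-integrable vectors $X_i\in\mathbb R^k$,*

$$D_N\Big(\sum_iX_i\Big)\ge\frac{c_*}{N^2}\sum_iD_N(X_i).$$

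*The order $N^{-2}$ is optimal, even for $k=1$ and i.i.d. summands.*

## 6 DR Newsvendor Problem with Pooled Demand

Consider a unit cost $c$, a shortage cost $p>c$ and the critical fractile $\rho=(p-c)/p$. Under the hypotheses of Theorem 3.1, put

$$\hat v_i=\left(\kappa_i+\frac8{\pi^2}(1-\kappa_i)\right)v_i,\qquad\hat V=\sum_i\hat v_i.$$

By (3), inequality (1) holds for $S$ with $\kappa v$ replaced by $\hat V$. Minimizing the resulting cost bound over real $Q$ gives

$$Q=\mu+\frac12\left(\sqrt{\frac\rho{1-\rho}}-\sqrt{\frac{1-\rho}\rho}\right)\sqrt{\hat V},\qquad cQ+p\,\ell_S(Q)\le c\mu+\sqrt{c(p-c)\hat V}.$$

The adjusted variances $\hat v_i$ are additive and do not depend on which other demands are selected. For independent markets, a selective newsvendor therefore retains the objective of [16], a linear function minus the square root of a linear function. The bound is valid for all selections at once.

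As an example, suppose each demand admits $\kappa=3/4$. Then every pool admits $\kappa^*\approx0.946$. Two standard deviations above the mean, it admits $G_{3/4}(2)\approx0.864$, so more than half of the saving remains. By (4), the guaranteed factor approaches $3/4$ at higher levels.

## 7 Conclusion

Adjustment factors established for individual demands yield an explicit factor for their sum, however many demands are pooled. Under independence, factors above $8/9$ are inherited exactly at sufficiently extreme levels.

We have not determined the best constant in (5), which lies between $1-8/\pi^2$ and $1-2/\pi$. Under the full assumption (A), we have shown that (3) is exact only to first order at $\kappa=1$. The constants $z_0$, $C$ and $\kappa_0$ in Section 4 are not computed, and we do not know whether $\kappa_0$ can be taken equal to $8/9$.

## A Appendix

### A.1 Proofs of Lemma 2.2 and Proposition 2.3

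**Lemma 2.2.** Let $\xi$ take each of the values $\pm2^j$, $1\le j\le m$, with probability $4^{-j}/(2m)$, and the value zero otherwise. Each $j$ contributes $1/m$ to the variance.

For a fixed point $y$, the quantity $(\xi^2-(\xi-y)^2)^+$ vanishes unless $|\xi|>|y|/2$, and it is at most $\xi^2\min\{1,2|y|/|\xi|\}$. Its expectation is therefore at most $(1+1+1+\frac12+\frac14+\cdots)/m=4/m$. Summing over the points of $\mathcal C$ gives $D_N(\xi)\ge1-4N/m$. ∎

**Proposition 2.3.** Censor the variable with loss function $\lambda_1$ outside $[-b,b]$. As $b$ runs from $0$ to $\infty$, the variance runs continuously from $\kappa$ to $\infty$. Choose $b>0$ so that the resulting variable $X$ has variance one. Then $\kappa(X)=\kappa$.

Let $Y=\sigma\xi$, with $\xi$ from Lemma 2.2 and $\kappa(\xi)\le\kappa$. For small $\sigma>0$,

$$(E|X+Y|)^2=\left(E\sqrt{\kappa+\sigma^2\xi^2}\right)^2=\kappa+\sigma^2+O(\sigma^4)>\kappa(1+\sigma^2).\qquad∎$$

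### A.2 Proof of Theorem 3.1

The argument is a backward induction in the manner of Burkholder [2]. We find a class of functions that the induction preserves, and then solve the recursion explicitly. Scale so that $V=1$, and put $\varepsilon=1-\kappa$ and $d_i=(1-\kappa_i)v_i$. If the demands are independent, reorder them so that $\kappa_1\ge\dots\ge\kappa_n$.

**Step 1: One period.** Let $\mathcal B$ be the class of functions

$$B(u)=b+\int\frac u{\sqrt{u+t}}\,m(dt),\qquad u\ge0,$$

where $b\ge0$ and $m$ is a probability measure on $[0,\infty)$. The integrand is zero at $u=0$. The class contains $\sqrt u$. For $v>0$ and $0\le d\le v$, define

$$(\mathcal T_{v,d}B)(u)=\frac{d\,B(0)+(u+v)\,B(u+v+d)}{u+v+d}.$$

On $\mathcal B$, this equals

$$b+\int\frac{u+v}{\sqrt{u+v+d+t}}\,m(dt).$$

Suppose $EZ=x$, $\operatorname{Var}Z=v$ and $\operatorname{Var}|Z|\ge d$. We claim that

$$E[B(Z^2)]\le(\mathcal T_{v,d}B)(x^2)\qquad\text{for }B\in\mathcal B.\tag{A.1}$$

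Put $r=x^2+v$ and $\alpha=E|Z|$. The function $y\mapsto y/\sqrt{y^2+t}$ is concave on $(0,\infty)$. Jensen's inequality under the size-biased law of $|Z|$, which has mean $r/\alpha$, gives

$$E\frac{Z^2}{\sqrt{Z^2+t}}\le\frac r{\sqrt{r^2/\alpha^2+t}}\le\frac r{\sqrt{r+d+t}}.$$

The last step uses $\alpha^2\le r-d$ and $r^2/(r-d)\ge r+d$. Integrating against $m$ proves (A.1). The extremal law in Jensen's inequality has an atom at zero, as in classical moment problems [10].

**Step 2: Invariance.** For $\tau=t+v+d$,

$$\frac{u+v}{\sqrt{u+\tau}}=\frac v{\sqrt\tau}+\left(1-\frac v\tau\right)\frac u{\sqrt{u+\tau}}+\frac v\tau\int_0^1\frac{u\,dy}{\sqrt{u+\tau/y^2}}.$$

Thus $\mathcal T_{v,d}$ maps $\mathcal B$ into itself. If $m$ is supported on $[t_0,\infty)$, the new measure is supported on $[t_0+v,\infty)$.

Set $B_n(u)=\sqrt u$ and $B_{i-1}=\mathcal T_{v_i,d_i}B_i$. By Lemma 2.1, assumption (A$_Q$) gives $\operatorname{Var}(|Z_i|\mid\mathcal F_{i-1})\ge d_i$. Applying (A.1) conditionally in each period yields

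$$E|S-Q|\le B_0(z^2).\tag{A.2}$$

**Step 3: Solving the recursion.** The operator $\mathcal T_{v,d}$ is an average of two point evaluations. It fixes constants, and it maps the function $1/(u+y)$ to $(1+d/y)/(u+y+v+d)$. Since

$$\sqrt u=\frac1\pi\int_0^\infty\left(1-\frac t{u+t}\right)\frac{dt}{\sqrt t},$$

we obtain

$$B_0(u)=\frac1\pi\int_0^\infty\left(1-\frac{t\,\Pi(t)}{u+t+w}\right)\frac{dt}{\sqrt t},\qquad\Pi(t)=\prod_{i=1}^n\left(1+\frac{d_i}{t+w_i}\right).\tag{A.3}$$

Here $w_i=\sum_{j>i}(v_j+d_j)$, so that $w_0=w$.

Let $\theta(s)=\theta_i:=d_i/(v_i+d_i)$ for $s\in[w_i,w_{i-1})$. The ordering of the $\kappa_i$ makes $\theta(s)$ nonincreasing, and its mean over $[0,w]$ is $\varepsilon/w=1-a$. Bernoulli's inequality and then Chebyshev's integral inequality give

$$\ln\Pi(t)\ge\sum_i\theta_i\ln\frac{t+w_{i-1}}{t+w_i}=\int_0^w\frac{\theta(s)}{t+s}\,ds\ge(1-a)\ln\left(1+\frac wt\right).$$

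Hence $B_0(z^2)\le M_\kappa(z)$, and (A.2) gives $g_S(z)\le G_\kappa(z)$.

Now take $v_i=1/n$ and $\kappa_i=\kappa$. Then $\Pi(t)\to(1+w/t)^{1-a}$ as $n\to\infty$, and $1\le\Pi(t)\le1+w/t$. By dominated convergence,

$$B_0(z^2)\to M_\kappa(z).\tag{A.4}$$

**Step 4: Monotonicity.** We show that $\mathcal T=\mathcal T_{v,d}$ preserves the property $(B^2)'\le1$ within $\mathcal B$. Put $r=u+v+d$, $\beta=d/r$ and $y=1-B(0)/B(r)\in[0,1]$. Then $\mathcal TB(u)=B(r)(1-\beta y)$.

The property gives $B'(r)\le1/(2B(r))$ and

$$\frac{B(r)-B(0)}r\le\frac1{B(r)(2-y)}\le\frac{1+y}{2B(r)}.$$

Therefore

$$(\mathcal TB)'(u)=(1-\beta)B'(r)+\beta\,\frac{B(r)-B(0)}r\le\frac{1+\beta y}{2B(r)},$$

and so $((\mathcal TB)^2)'\le1-\beta^2y^2\le1$. It follows that $B_0(u)^2-u$ is nonincreasing. By (A.4), $G_\kappa$ is nonincreasing in $|z|$.

**Step 5: The explicit bounds.** Integration by parts in (2) gives

$$M_\kappa(0)=\frac{2a\sqrt w}\pi\int_0^\infty\frac{y^{a-1/2}}{(1+y)^{a+1}}\,dy=2\sqrt{\frac w\pi}\,\frac{\Gamma(a+\frac12)}{\Gamma(a)}.$$

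As observed by Watson [17], Gauss's formula for ${}_2F_1(-\frac12,-\frac12;x;1)$ yields

$$f(x):=\frac{\Gamma(x+1)^2}{\Gamma(x+\frac12)^2}=x+\sum_{j\ge1}\frac{((-\frac12)_j)^2}{j!\,(x+1)_{j-1}},\qquad x>0,$$

where $(\cdot)_j$ is the rising factorial. Every term is convex. Hence $\kappa^*=\frac4\pi\,w\,f(\frac1w-\frac12)$ is convex in $w$, being the perspective of a convex function. Its values at $\kappa=0$ and $\kappa=1$ are $8/\pi^2$ and $1$, which proves (3).

Finally,

$$(1+w/t)^{1-a}\ge1+(1-a)\ln(1+w/t)\ge1+\frac{\varepsilon}{t+w}.$$

With $r=\sqrt{w+z^2}$, this gives

$$0\le M_\kappa(z)\le r-\frac\varepsilon\pi\int_0^\infty\frac{\sqrt t\,dt}{(t+w)(t+r^2)}=r-\frac\varepsilon{r+\sqrt w}.$$

Squaring yields

$$G_\kappa(z)\le\kappa+\frac{2\varepsilon\sqrt w}{r+\sqrt w}+\frac{\varepsilon^2}{(r+\sqrt w)^2}\le\kappa+\frac{(2\sqrt2+\frac12)\varepsilon}{|z|},$$

which proves (4). ∎

### A.3 Proof of Theorem 3.2

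**(i)** The upper bound was proved in A.2 using only (A$_Q$). For the lower bound, put $v=1/n$, $\varepsilon=1-\kappa$, $d=\varepsilon v$ and $Z_0=-z$. Given $Z_{i-1}=x$, set $r=x^2+v$ and $y=r/\sqrt{r-d}$. Let $Z_i$ equal $0$ or $\pm y$ with probabilities

$$p_0=d/r,\qquad p_\pm=\tfrac12(1-p_0\pm x/y).$$

These are valid because $(1-p_0)y=\sqrt{r-d}>|x|$. Conditionally, $Z_i$ has mean $x$ and variance $v$, and $\operatorname{Var}|Z_i|=d$. Thus the demands $X_i=Z_i-Z_{i-1}$ satisfy (A$_Q$).

Let $(b,m)$ represent $B_i$. Then

$$E[B_i(Z_i^2)\mid\mathcal F_{i-1}]=b+\int\frac r{\sqrt{y^2+t}}\,m(dt),\qquad y^2=r+d+\frac{d^2}{r-d}.$$

By Step 2 of A.2, $m$ is supported on $[(n-i)v,\infty)$. Also $r/(r-d)\le1/\kappa$. The mean value theorem therefore shows that this expectation falls short of $B_{i-1}(x^2)$ by at most

$$\frac{d^2}{2\kappa}\big((n-i+1)v\big)^{-3/2}.$$

These errors sum to $O(n^{-1/2})$. By (A.4), $E|Z_n|\to M_\kappa(z)$.

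**(ii)** Let $0<\varepsilon<1$. An optimal two-point quantizer of the three-point law above merges $0$ with one of its neighbors. Hence

$$\frac1{D_2}=\max_\pm\left(\frac1{y^2p_0}+\frac1{y^2p_\pm}\right).$$

We have $y^2p_0\ge d$. By Lemma 2.1, we also have $4y^2p_+p_-=\kappa v$, so $y^2p_\pm\ge\kappa v/4$. It follows that $D_2\ge\varepsilon'v$, where $\varepsilon'=\varepsilon(1-\varepsilon)/(1+3\varepsilon)$.

The process therefore satisfies the full assumption (A) with factor $1-\varepsilon'$. Taking $z=0$ and using Theorem 3.1,

$$\kappa^*(1-\varepsilon)\le\Psi(1-\varepsilon')\le\kappa^*(1-\varepsilon').$$

As $\varepsilon\to0$, the values $\varepsilon'$ cover an interval to the right of zero, and $\varepsilon'/\varepsilon\to1$. With $\psi$ the digamma function, (3) gives

$$(\kappa^*)'(1)=2\left(\psi(\tfrac32)-\psi(1)\right)-1=3-4\ln2.\qquad∎$$

### A.4 Proof of Theorem 4.1(i)

Center the demands. By reflection, it suffices to consider $z>0$. Put $\varepsilon=1-\kappa$, so that $2\varepsilon\le\kappa/4$. For a small $\eta>0$, set $z_0=32/\eta$ and

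$$e_v(q)=\lambda_v(q)+\frac{\eta v}q\left[\left(1-\frac q{z_0\sqrt v}\right)^+\right]^3.$$

We prove by induction on $n$ that

$$\ell_S(Q)\le e_V(Q)\qquad\text{whenever }z=Q/\sqrt V\ge z_0/4.\tag{A.5}$$

The added term vanishes for $z\ge z_0$, so (A.5) implies the theorem. Below, $o(1)$ denotes a quantity tending to zero with $\eta$, uniformly in $n$, $Q$, the distributions and $\kappa\in[\underline\kappa,1]$.

The case $n=1$ is the hypothesis. If $z_0/4\le z\le z_0/2$, then (4) gives

$$\frac{\ell_S(Q)}{\sqrt V}\le\lambda_1(z)+\frac1{z^2}\le\lambda_1(z)+\frac\eta{8z},$$

which implies (A.5).

Now let $n\ge2$ and $z\ge z_0/2$. Scale so that $Q=1$, which gives $\sqrt V\le\eta/16$. Split $S=Y_1+Y_2$ into two nonempty subsums, with variances $s_j$ and loss functions $\ell_j$. Throughout, $\{i,j\}=\{1,2\}$.

**Step 1: A splitting identity.** By induction, $\ell_j/s_j\le\phi_j:=e_{s_j}/s_j$ on $[\frac12,\infty)$. On this interval, $\phi_j$ and its first two derivatives differ uniformly by $o(1)$ from $\kappa/(4q)$ and its first two derivatives. Define

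$$R_j(x)=\frac{\ell_j(1-x)}{s_j}-\phi_j(1)+x\phi_j'(1).$$

Taylor's formula gives

$$R_j(x)\le\left(\frac\kappa{4(1-x)}+o(1)\right)x^2,\qquad x\le\tfrac12.\tag{A.6}$$

For all real $y_1,y_2$, with $\wedge$ denoting the minimum,

$$(y_1+y_2-1)^+=\big(y_1+(y_2\wedge\tfrac12)-1\big)^++\big(y_2+(y_1\wedge\tfrac12)-1\big)^+.$$

Since $E[Y_i\wedge\frac12]=-\ell_i(\frac12)$, we obtain

$$\ell_S(1)=\sum_jE\big[\ell_j(1-(Y_i\wedge\tfrac12))\big]=\sum_js_j\Big(\phi_j(1)+\phi_j'(1)\,\ell_i(\tfrac12)+E[R_j(Y_i\wedge\tfrac12)]\Big).\tag{A.7}$$

Next, $\partial_s^2\lambda_s(1)\ge-\kappa^2/8$, and the added term in $e_s(1)$ is superadditive in $s$. Hence

$$e_V(1)\ge e_{s_1}(1)+e_{s_2}(1)-\frac{\kappa^2}8s_1s_2.\tag{A.8}$$

**Step 2: One subsum has slack.** Suppose $\ell_j(1)/s_j\le\phi_j(1)-\eta$ for some $j$. On $[\frac12,\infty)$, the function $\ell_j$ is Lipschitz with constant $P(Y_j>\frac12)\le4s_j$. The $j$th term of (A.7) is thus at most

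$$\ell_j(1)+4s_j\sqrt{s_i}\le e_{s_j}(1)-\tfrac34\eta s_j.$$

By (A.6) and $\phi_i'(1)<0$, the other term is at most $e_{s_i}(1)+s_1s_2$. Since $\frac34\eta\ge2s_i$, inequality (A.8) yields (A.5).

**Step 3: Both subsums are nearly tight.** Suppose instead that $\ell_j(1)/s_j>\phi_j(1)-\eta$ for both $j$. Let $\nu_j$ be the law of $Y_j$ divided by $s_j$. Comparing the difference quotients of the convex function $\ell_j/s_j$ with those of $\phi_j$, at step $\sqrt\eta$ on each side of $1$, gives

$$\nu_j[1,\infty)=\frac\kappa4+o(1),\qquad\int_{[1,\infty)}y\,d\nu_j=\frac{\ell_j(1)}{s_j}+\nu_j[1,\infty)=\frac\kappa2+o(1).$$

By Cauchy–Schwarz, $\int_{[1,\infty)}y^2\,d\nu_j\ge\kappa+o(1)$. The total second moment of $\nu_j$ is one, so

$$\alpha_j:=\int_{(1/2,1)}y^2\,d\nu_j,\qquad\beta_j:=\int_{(-\infty,1/2]}y^2\,d\nu_j\qquad\text{satisfy}\qquad\alpha_j+\beta_j\le\varepsilon+o(1).$$

For $0\le x\le\frac12$ and $\frac12\le y\le1$, we have $y-1+x\le xy^2$. Therefore

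$$R_j(x)\le x\big(\nu_j[1,\infty)+\phi_j'(1)\big)+\int_{(1-x,1)}(y-1+x)\,d\nu_j\le(\alpha_j+o(1))\,x.\tag{A.9}$$

Adding $1-x$ times (A.6) to $x$ times (A.9) gives

$$R_j(x)\le\left(\frac\kappa4+\alpha_j+o(1)\right)x^2.$$

For $x<0$, the same bound follows directly from (A.6).

Put $r_j=R_j(\frac12)$. These numbers are bounded, and

$$r_j\le\frac{\alpha_j}2+o(1),\qquad\frac{\ell_i(\frac12)}{s_i}=\frac{3\kappa}8+r_i+o(1),\qquad\nu_i(\tfrac12,1)\le4\alpha_i.$$

Splitting the expectation over $(-\infty,\frac12]$, $(\frac12,1)$ and $[1,\infty)$, we find

$$\frac{\phi_j'(1)\ell_i(\frac12)+E[R_j(Y_i\wedge\frac12)]}{s_i}\le-\frac\kappa4\left(\frac{3\kappa}8+r_i\right)+\left(\frac\kappa4+\alpha_j\right)\beta_i+2\alpha_i\alpha_j+\frac\kappa4r_j+o(1).$$

The terms in $r_1$ and $r_2$ cancel on summing over $j$. Also $\beta_i+2\alpha_i\le2\varepsilon+o(1)\le\kappa/4+o(1)$. Thus (A.7) gives

$$\begin{aligned}\frac{\ell_S(1)-e_{s_1}(1)-e_{s_2}(1)}{s_1s_2}&\le-\frac{3\kappa^2}{16}+\frac\kappa4\sum_j(\alpha_j+\beta_j)+o(1)\\&\le-\frac{\kappa^2}8-\frac{\kappa(9\kappa-8)}{16}+o(1).\end{aligned}$$

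Fix $\eta$ small enough, depending only on $\underline\kappa$. Then (A.8) yields (A.5). ∎

### A.5 Proof of Theorem 4.1(ii)

Let $s=1/(2z^2)\to0$ and $\varepsilon=1-\kappa$. Censor the variable with loss function $\lambda_s$ outside $[1-s^{1/4},1+s^{1/4}]$. The result has:

- a lower atom at a point of size $O(s)$, with probability $1-O(s)$;
- an upper atom at $2+o(1)$, with probability $(\kappa/4+o(1))s$;
- mass $o(s)$ in between.

Its variance is therefore $(\kappa+o(1))s$.

On the lower atom, add an independent variable $\sigma\xi$, with $\xi$ fixed as in Lemma 2.2 and $\kappa(\xi)<\kappa$. Choose $\sigma^2=(\varepsilon+o(1))s$ so that the resulting variable $X$ has variance $s$.

This changes the loss function only at levels $q=O(\sqrt s)$. Since $E|X-\sigma\xi|=O(s)$, at those levels

$$(E|X-q|)^2-q^2\le\kappa(\xi)\sigma^2+O(s^{3/2})<\kappa s.$$

Hence $\kappa(X)\le\kappa$, and $\ell_X=\lambda_s$ on the uncensored interval.

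Apply identity (A.7) to two independent copies of $X$, with $\phi=\lambda_s/s$ in place of $\phi_j$. We have $\ell_X(\frac12)/s=3\kappa/8+o(1)$, and hence $R(\frac12)=o(1)$. On the event $X\le\frac12$, we have $|X|=O(\sqrt s)$, so $R(X)=(\kappa/4+o(1))X^2$. Therefore

$$\ell_S(1)=2\lambda_s(1)+s^2\left(-\frac{3\kappa^2}{16}+\frac{\kappa\varepsilon}2+o(1)\right).$$

Since $\lambda_{2s}(1)=2\lambda_s(1)-(\kappa^2/8+o(1))s^2$, we conclude that

$$\ell_S(1)-\lambda_{2s}(1)=\left(\frac{\kappa(8-9\kappa)}{16}+o(1)\right)s^2>0.\qquad∎$$

### A.6 Proof of Theorem 5.1

Fix a set $\mathcal C$ of at most $N$ points, and put $\delta=E[\operatorname{dist}(S,\mathcal C)^2]$. Let $\tilde X_i$ be the difference of two independent copies of $X_i$. For $r>0$, define

$$\tau_i=E\min\{|\tilde X_i|^2/r^2,1\},\qquad\Lambda=\sum_i\tau_i.$$

We use Esseen's inequality [5]. It states that, in dimension one, $S$ gives probability at most $A\Lambda^{-1/2}$ to every interval of length $r$, where $A$ is an absolute constant.

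**Step 1: If $r>8\sqrt\delta$, then $\Lambda<20A^2N^2$.** Suppose that $\Lambda\ge20A^2N^2$, and let $\gamma$ be a standard Gaussian vector. For each fixed $x$, we have $P(|\langle\gamma,x\rangle|\ge|x|)>0.3$. The function of $\gamma$ given by

$$\sum_iE_{\tilde X}\Big[\min\{|\tilde X_i|^2/r^2,1\}\,\mathbf 1\{|\langle\gamma,\tilde X_i\rangle|\ge|\tilde X_i|\}\Big]$$

lies in $[0,\Lambda]$ and has mean at least $0.3\Lambda$. It is thus at least $\Lambda/5$ with probability at least $1/8$.

For such $\gamma$, Esseen's inequality shows that $\langle\gamma,S\rangle$ gives probability at most $1/(2N)$ to every interval of length $r$. Its mean squared distance from the projection of $\mathcal C$ is then at least $r^2/8$. Averaged over $\gamma$, this mean squared distance is at most $\delta$. Hence $\delta\ge r^2/64$, a contradiction.

**Step 2: Grouping.** Fix $r>8\sqrt\delta$. Make each index with $\tau_i>1/4$ a group by itself; such an index satisfies $D_N(X_i)\le\delta$. Partition the other indices into groups with $\sum\tau_i\le1/2$, all but at most one of which have $\sum\tau_i>1/4$. There are at most $4\Lambda+1$ groups in total.

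Consider a group $I$ of the second kind. For $i\in I$, choose a point $x_i$ with $E\min\{|X_i-x_i|^2/r^2,1\}\le\tau_i$. Define

$$H_i=\{|X_i-x_i|>r\},\qquad F_i=\bigcap_{j\in I\setminus\{i\}}H_j^c.$$

Then $P(H_i)\le\tau_i$ and $P(F_i\cap H_i^c)\ge1/2$. The events $F_i\cap H_i$ are disjoint.

Given $S-X_i$, quantize $X_i$ with the set $\mathcal C-(S-X_i)$, after moving its point nearest to $x_i$ onto $x_i$. The displacement is $\Delta_i=\operatorname{dist}(x_i+S-X_i,\mathcal C)$. The squared error is at most $|X_i-x_i|^2$ off $H_i$, and at most $2\operatorname{dist}(S,\mathcal C)^2+2\Delta_i^2$ on $H_i$. Averaging over $S-X_i$ conditionally on $F_i$ gives

$$D_N(X_i)\le\tau_ir^2+4E[\operatorname{dist}(S,\mathcal C)^2;F_i\cap H_i]+2\tau_iE[\Delta_i^2\mid F_i].$$

Off $H_i$, we have $\Delta_i\le r+\operatorname{dist}(S,\mathcal C)$. By independence,

$$E[\Delta_i^2\mid F_i]=E[\Delta_i^2\mid F_i\cap H_i^c]\le2r^2+4\delta.$$

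Summing over the group gives $\sum_{i\in I}D_N(X_i)\le\frac52r^2+8\delta\le3r^2$. Summing over all groups and letting $r\downarrow8\sqrt\delta$ yields

$$\sum_iD_N(X_i)\le192\,(80A^2N^2+1)\,\delta.$$

Taking the infimum over $\mathcal C$ proves the inequality.

**Step 3: Optimality.** Take i.i.d. copies of $\xi$ from Lemma 2.2 with $D_N(\xi)\ge1/2$. By the central limit theorem and convergence of second moments, $\limsup_nD_N(S)/n$ is at most the $N$-point quantization error of the standard normal distribution. That error is $O(N^{-2})$ [8]. ∎
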